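# The inference degrees for behaviorally correct language identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Sharma proved that no oracle is maximal for the identification of r. e. languages from positive data. The present paper determines the whole ordering of oracles for behaviorally correct identification, both with no anomalies and with finitely many. Let $K$ be the halting problem. With finitely many anomalies, $B$ is at least as powerful as $A$ exactly when either $(A\oplus K'')'\le_T(B\oplus K)'$, or $B\oplus K$ enumerates a base for the $\Sigma_3$ trees that have $A$ as a path. Hence the useless oracles are those recursive in $K$. The inference degrees below $K'$ form a copy of the Turing degrees between $K$ and $K'$, so minimal inference degrees exist. With no anomalies the ordering has a different characterization. It implies that, for any fixed bound on the number of anomalies, every nonrecursive oracle increases learning power.

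**Keywords:** Inductive inference, behaviorally correct identification, oracles, inference degrees, recursion theory

## 1 Introduction

Someone learning a language hears sentences that belong to it and is never told that the sample is complete. Gold [8] modelled this situation by a machine which reads an endless listing of a language and keeps proposing grammars for it. In *explanatory* identification the proposals must settle on one correct grammar. In *behaviorally correct* identification [3, 13] they may change forever, provided that almost all of them are correct. One may also allow each grammar a bounded, or merely finite, number of errors, called *anomalies*.

Oracles can be compared by the classes they make identifiable. This yields the *inference degrees* [7, 6], and the basic problem is to describe their ordering in recursion-theoretic terms. For explanatory identification of functions, Adleman and Blum [1] showed that the greatest degree consists of the high sets. Slaman and Solovay [16] showed that the least degree consists of the recursive sets and the sets of 1-generic degree below the halting problem $K$. Kummer and Stephan [12] settled the ordering for r. e. oracles. They also carried the description of the least degree over to explanatory identification of languages.

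Jain and Sharma [9] showed that language identification has no maximal degree. Their theorem covers even behaviorally correct identification with finitely many anomalies, for which all recursive functions can be identified with no oracle (Harrington, see [4]). It gives a sufficient condition for one oracle to identify a class that another cannot. To our knowledge, no characterization of the ordering has been known for any behaviorally correct criterion of language identification.

The present paper gives such characterizations, valid for all pairs of oracles.

- For finitely many anomalies, the ordering obeys a dichotomy (Theorem 1). For example, if $A\le_TK'$, then $B$ is at least as powerful as $A$ iff $A\le_TB\oplus K$ or $K'''\le_T(B\oplus K)'$. The least degree consists of all sets recursive in $K$, and there are minimal degrees.
- For no anomalies, the ordering is given by the jump $(A\oplus K)'$ together with the ability of $A$ to exclude values for the cardinalities of r. e. sets (Theorem 2).
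- For every fixed bound on the anomalies, only recursive oracles are useless (Theorem 3). Thus the Slaman–Solovay phenomenon does not occur for these criteria.

For a fixed positive bound we determine the least degree and the ordering of the r. e. oracles, but not the ordering of all oracles.

Sections 2 and 3 fix notation and definitions. The results are proved in Section 4.

## 2 Notation

We follow [14, 17] for recursion theory. $N$ is the set of natural numbers, and finite objects are identified with their codes. We put $\mathrm{Col}(i)=\{\langle i,x\rangle\mid x\in N\}$. For $a\in N$, $X=^aY$ means that $X$ and $Y$ differ on at most $a$ numbers. $X=^*Y$ means that they differ on finitely many, and $X\subseteq^*Y$ means that $X-Y$ is finite.

$W_e$ is the domain of the $e$-th partial recursive function $\varphi_e$, and $e$ is called a *grammar* for $W_e$. $W_{e,s}$ is the finite part enumerated within $s$ steps. We write
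$$m(e)=\mathrm{card}(W_e)\in N\cup\{\infty\}.$$
$A'$ is the jump of $A$, and $\oplus$ is the join. Note that $K''$ is $\Sigma_3$-complete, and that the $\Sigma_2^A$ sets are the sets r. e. in $A'$.

The letters $\alpha,\beta,\gamma$ range over binary strings. $A[n]$ is the string of the first $n$ values of the characteristic function of $A$. A *tree* is a set of binary strings closed under initial segments. We write $A\in[S]$ if $A[n]\in S$ for all $n$.

Let $S_p$ consist of the strings all of whose initial segments lie in the $p$-th $\Sigma_3$ set. Then $S_0,S_1,\ldots$ are exactly the $\Sigma_3$ trees, and the relation $\alpha\in S_p$ is $\Sigma_3$. Fix a recursive operation $\wedge$ with $S_{p\wedge q}=S_p\cap S_q$.

## 3 Preliminaries

The letters $\sigma,\tau$ range over finite sequences from $N\cup\{\#\}$. We write $\mathrm{content}(\sigma)$ for the set of numbers occurring in $\sigma$, and $\sigma\subseteq\tau$ if $\tau$ extends $\sigma$. A *text* for $L$ is an infinite sequence from $N\cup\{\#\}$ in which the numbers that occur are exactly the members of $L$. $T[n]$ is the initial segment of length $n$ of the text $T$.

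A *machine* $\mathbf M$ maps finite sequences to grammars with the help of an oracle. It must be total for the oracle with which it is used. Its grammars have no access to the oracle.

We write $\mathbf M^\alpha(\tau){\downarrow}$ if the code of $\tau$ is less than $|\alpha|$ and $\mathbf M$, with input $\tau$ and oracle $\alpha$, halts within $|\alpha|$ steps asking only about numbers less than $|\alpha|$.

### 3.1 Behaviorally Correct Language Identification

**Definition 1** [3, 13, 9] Let $a\in N\cup\{*\}$.

1. $\mathbf M^A$ $\mathbf{TxtBc}^a$-*identifies* $L$ iff, for every text $T$ for $L$, $W_{\mathbf M^A(T[n])}=^aL$ for almost all $n$.
2. $\mathbf O^A\mathbf{TxtBc}^a$ is the collection of classes $\mathcal L$ of r. e. languages such that some $\mathbf M^A$ $\mathbf{TxtBc}^a$-identifies every member of $\mathcal L$.
3. $A\preceq^aB$ iff $\mathbf O^A\mathbf{TxtBc}^a\subseteq\mathbf O^B\mathbf{TxtBc}^a$. The equivalence classes of $\preceq^a$ are the $\mathbf{TxtBc}^a$-*degrees*.

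We omit $\mathbf O^A$ when $A$ is recursive, and write $\mathbf{TxtBc}$ for $\mathbf{TxtBc}^0$.

### 3.2 Two Relations Between Oracles

The first relation is used for finitely many anomalies. It is akin to the condition on r. e. sets of strings by which Chong and Downey [5] describe the sets recursive in a 1-generic set.

**Definition 2** $C$ *enumerates a base for* $A$ iff there are trees $Y_0,Y_1,\ldots$, uniformly r. e. in $C$, such that

1. $A\in[Y_k]$ for every $k$, and
2. every $\Sigma_3$ tree $S$ with $A\in[S]$ includes some $Y_k$.

The second relation is used when there are no anomalies. A *bet* is a triple $(c,y,d)$. It asserts that $m(c)$ does not lie in the *interval* $\{z\in N\mid y\le z<m(d)\}$. The bet is *sound* if this assertion is true, that is, if
$$y\le m(c)\ \Longrightarrow\ m(d)\le m(c).$$
A set $R$ of bets is sound if all its members are. It *covers* $c$ if it contains a bet $(c,y,d)$ with $m(d)=\infty$. The bet $(c,0,c)$ is always sound, and it covers $c$ when $m(c)=\infty$.

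**Definition 3** $B$ *imitates* $A$ iff for every uniformly $A$-r. e. sequence of sets of bets $R_p$ there are uniformly $B$-r. e. sets of bets $G_{p,k}$ such that

1. for all $p$ and $k$, $G_{p,k}$ covers every number that $R_p$ covers, and
2. if $R_p$ is sound, then $G_{p,k}$ is sound for some $k$.

## 4 Results

### 4.1 A jump condition for all the criteria

We begin with the locking sequence lemma [2, 3, 13], in the relativized form given in [9].

**Lemma 1** *If $\mathbf M^A$ $\mathbf{TxtBc}^a$-identifies $L$, then there is a $\sigma$ with $\mathrm{content}(\sigma)\subseteq L$ such that $W_{\mathbf M^A(\tau)}=^aL$ for all $\tau\supseteq\sigma$ with $\mathrm{content}(\tau)\subseteq L$.*

Such a $\sigma$ is a *locking sequence* for $\mathbf M^A$ on $L$.

**Lemma 2** *Let $A\preceq^aB$. Suppose that $\mathbf M_p^A$ $\mathbf{TxtBc}^a$-identifies $\mathcal L_p$ for each $p$, where $\mathbf M_0,\mathbf M_1,\ldots$ is a recursive sequence of machines. Then there is a recursive sequence of machines $\widehat{\mathbf M}_p$ such that $\widehat{\mathbf M}_p^B$ $\mathbf{TxtBc}^a$-identifies $\mathcal L_p$.*

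PROOF. Replace each $L\in\mathcal L_p$ by $\{\langle p,0\rangle\}\cup\{\langle p,x+1\rangle\mid x\in L\}$. One machine with oracle $A$ identifies all these languages, since it can read $p$ from the first datum. Hence so does one machine with oracle $B$. Translating texts and grammars for fixed $p$ gives $\widehat{\mathbf M}_p$. The translations add no anomalies. ∎

**Lemma 3** *If $X\in\Sigma_2^{A\oplus K}$, then there is a total $A$-recursive $g$ such that*
$$x\in X\iff(\exists w)(\forall t)[g(x,w,t)\in K].$$

PROOF. There is a program with oracles $A$ and $K$ such that $x\in X$ iff it diverges on $\langle x,w\rangle$ for some $w$. Call $t=\langle\alpha,\beta,s\rangle$ *relevant* to $\langle x,w\rangle$ if

- $\alpha$ is an initial segment of $A$,
- the program halts on $\langle x,w\rangle$ within $s$ steps using only $\alpha$ and $\beta$ in place of $A$ and $K$, and
- every position at which $\beta$ has a 1 enters $K$ within $s$ steps.

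Relevance is decidable from $A$. The program diverges iff, for every relevant $t$, some position at which $\beta$ has a 0 belongs to $K$. For each $t$ this last statement is $\Sigma_1$, so it can be written effectively as $g(x,w,t)\in K$. For irrelevant $t$, let $g(x,w,t)$ be a fixed member of $K$. ∎

The following classes, and the use of locking sequences on them, come from [9]. For $X\subseteq N$, let $\mathcal L_X$ contain $\mathrm{Col}(i)$ for each $i\in X$, and all nonempty finite subsets of $\mathrm{Col}(i)$ for each $i\notin X$. The argument of [9] shows that $\mathcal L_X\in\mathbf O^A\mathbf{TxtBc}^*$ implies $X\in\Sigma_3^A$. We need the exact condition.

**Lemma 4** *Let $a\in N\cup\{*\}$. Then $\mathcal L_X\in\mathbf O^A\mathbf{TxtBc}^a$ iff $X\in\Sigma_2^{A\oplus K}$. Consequently, $A\preceq^aB$ implies $(A\oplus K)'\le_T(B\oplus K)'$.*

PROOF. Suppose that $\mathbf M^A$ identifies $\mathcal L_X$. Let $\sigma,\tau$ range over sequences with content in $\mathrm{Col}(i)$. Then
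$$i\in X\iff(\exists\sigma)(\forall\tau\supseteq\sigma)[W_{\mathbf M^A(\tau)}\text{ is infinite}].$$
Indeed, Lemma 1 applies if $i\in X$, and otherwise every $\sigma$ extends to a text for a finite member of $\mathcal L_X$. Since "$W_e$ is infinite" is $\Pi_1^K$, we get $X\in\Sigma_2^{A\oplus K}$.

Conversely, take $g$ from Lemma 3. On an input of length $n$ with nonempty content $F\subseteq\mathrm{Col}(i)$, output a grammar which enumerates $F$, and which enumerates all of $\mathrm{Col}(i)$ if it discovers that
$$(\exists w\le\mathrm{card}(F))(\forall t\le n)[g(i,w,t)\in K].$$
On a text for $\mathrm{Col}(i)$ with $i\in X$, this condition almost always holds. On a text for a finite language with $i\notin X$, it almost always fails. So $\mathcal L_X\in\mathbf O^A\mathbf{TxtBc}$.

For the last assertion, take $X$ to be $(A\oplus K)'$ and then its complement. ∎

### 4.2 $\mathbf O^A\mathbf{TxtBc}^*$-identification

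The next lemma rests on the familiar fact that a $K$-recursive choice of r. e. indices can be made recursive modulo finite differences (see [10]).

**Lemma 5** $\mathbf O^{B\oplus K}\mathbf{TxtBc}^*=\mathbf O^B\mathbf{TxtBc}^*$.

PROOF. Let $\mathbf M$ use the oracles $B$ and $K$. Given $\beta$ and $\tau$, run $\mathbf M$ with $\beta$ in place of $B$ for $|\beta|$ steps on each initial segment of $\tau$. Let $h(\beta,\tau)$ be the output on the longest segment on which it halts without a query beyond $\beta$, or 0 if there is none. Then $h\le_TK$, so $h=\lim_sh_s$ for a recursive approximation $h_s$.

On input $\tau$, let the new machine put $\beta=B[|\tau|]$ and output a grammar for $\bigcup_sW_{h_s(\beta,\tau),s}$. This set is a finite variant of $W_{h(\beta,\tau)}$. Along any text, the lengths of the segments used by $h$ tend to infinity. So the new machine identifies every language that $\mathbf M^{B\oplus K}$ does. ∎

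Almost inclusion between r. e. sets is a $\Sigma_3$ relation. We now code an arbitrary $\Sigma_3$ set by cofiniteness in such a way that almost inclusion in the coinfinite coding sets is only $\Sigma_2$. The construction combines the usual movable markers with the method for obtaining semilow$_{1.5}$ complements (see [17]).

**Lemma 6** *For every $\Sigma_3$ set $Z$ there are uniformly r. e. sets $V_x$ and a $\Sigma_2$ relation $e\lhd x$ such that*

1. *$x\in Z$ iff $V_x$ is cofinite;*
2. *if $e\lhd x$, then $W_e\subseteq^*V_x$;*
3. *if $x\notin Z$ and $W_e\subseteq^*V_x$, then $e\lhd x$.*

PROOF. Choose a recursive $f$ such that $x\in Z$ iff $W_{f(x,n)}$ is infinite for some $n$. Put $U_{0,s}=\{0,\ldots,s\}$ and $U_{e+1,s}=W_{e,s}$. To build $V_x$ we use markers numbered $\langle i,r\rangle$, all initially unplaced. Several markers may occupy the same number. Stage $s$ has three steps.

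(a) For each $n\le s$ with $W_{f(x,n),s+1}\ne W_{f(x,n),s}$, lift all markers numbered $n$ or more.

(b) Enumerate into $V_x$ every $z<s$ that carries no marker. Let $V_{x,s}$ be the set enumerated so far.

(c) Put each unplaced marker $\langle i,r\rangle\le s$ on the least $z\ge r$ in $U_{i,s}-V_{x,s}$, if there is one.

Define
$$e\lhd x\iff(\exists r)(\forall s)[W_{e,s}-V_{x,s}\subseteq\{0,\ldots,r\}].$$
This relation is $\Sigma_2$, and assertion 2 is immediate.

Suppose $x\in Z$, and let $n$ be least with $W_{f(x,n)}$ infinite. The markers numbered below $n$ are lifted finitely often, so they visit only finitely many numbers. All other markers are lifted together infinitely often. Thus step (b) enumerates all remaining numbers, and $V_x$ is cofinite.

Suppose $x\notin Z$. Then each marker is lifted finitely often. Consider an $i$ such that the finite sets $U_{i,s}-V_{x,s}$ have no common bound. For each $r$, they contain a number $\ge r$ at infinitely many stages. So marker $\langle i,r\rangle$ comes to rest on a number $\ge r$ which lies in $\bigcup_sU_{i,s}$ and never enters $V_x$.

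This applies to $i=0$, because $s\in U_{0,s}-V_{x,s}$. Hence $V_x$ is coinfinite. It also applies to $i=e+1$ whenever $e\lhd x$ fails, which proves assertion 3. ∎

**Theorem 1** *For all sets $A$ and $B$, $\mathbf O^A\mathbf{TxtBc}^*\subseteq\mathbf O^B\mathbf{TxtBc}^*$ iff at least one of the following holds:*

(I) $(A\oplus K'')'\le_T(B\oplus K)'$;

(II) *$B\oplus K$ enumerates a base for $A$.*

PROOF. Put $C=B\oplus K$. Claims 1 and 2 prove sufficiency. In both, $\mathbf M^A$ is a machine that $\mathbf{TxtBc}^*$-identifies a class $\mathcal L$. By Lemma 5 it is enough to identify $\mathcal L$ with oracle $C$. We write $n$ for the length of the current input and $F$ for its content. Note that $C$ decides whether $F\subseteq W_j$.

**Claim 1** (I) *implies $A\preceq^*B$.*

PROOF. Call $\langle\sigma,j\rangle$ *valid* if $\sigma$ is a locking sequence for $\mathbf M^A$ on $W_j$. Since $K''$ decides $=^*$ between r. e. sets, validity is $\Pi_1^{A\oplus K''}$. By (I), it has a $C$-recursive approximation.

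Find the least pair $\langle\sigma,j\rangle\le n$ that appears valid at stage $n$ and satisfies $\mathrm{content}(\sigma)\subseteq F\subseteq W_j$, and output $j$. Output 0 if there is no such pair.

On a text for $L\in\mathcal L$, the chosen pair converges to the least valid pair with $\mathrm{content}(\sigma)\subseteq L\subseteq W_j$, which exists by Lemma 1. Some $\tau\supseteq\sigma$ with content in $L$ has $W_{\mathbf M^A(\tau)}=^*L$. By validity, $W_j=^*L$. □

**Claim 2** (II) *implies $A\preceq^*B$.*

PROOF. Let $Y_0,Y_1,\ldots$ be the base. For $q=\langle\sigma,j,k\rangle$ put
$$X_q=\{\mathbf M^\alpha(\tau)\mid\alpha\in Y_k,\ \tau\supseteq\sigma,\ \mathrm{content}(\tau)\subseteq W_j,\ \mathbf M^\alpha(\tau){\downarrow}\}.$$
These sets are uniformly r. e. in $C$. Let $X_{q,n}$ be the finite part enumerated in $n$ steps.

Call $q$ *active* if $q\le n$ and $\mathrm{content}(\sigma)\subseteq F\subseteq W_j$. The new machine outputs a grammar for the union, over the active $q$, of the sets
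$$H_{q,n}=W_j\ \cap\bigcap_{e\in X_{q,n}}W_e\ \cap\bigcap_{i\le q,\ F\subseteq W_i}W_i.$$

Consider a text for $L=W_l\in\mathcal L$. For $q\ge l$, the last intersection ensures $H_{q,n}\subseteq L$. Suppose that $q<l$ is active infinitely often. Then $\mathrm{content}(\sigma)\subseteq L\subseteq W_j$. Choose $\tau\supseteq\sigma$ with content in $L$ and $W_{\mathbf M^A(\tau)}=^*L$. Since $A\in[Y_k]$, we have $\mathbf M^A(\tau)\in X_q$. So $H_{q,n}\subseteq^*L$ for large $n$. Thus almost every conjectured language is almost included in $L$.

For the other inclusion, let $\sigma$ be a locking sequence for $\mathbf M^A$ on $L$. Let $S$ consist of the $\alpha$ such that $W_{\mathbf M^\alpha(\tau)}=^*L$ whenever $\tau\supseteq\sigma$, $\mathrm{content}(\tau)\subseteq L$ and $\mathbf M^\alpha(\tau){\downarrow}$. The quantifier over $\tau$ is bounded, so $S$ is a $\Sigma_3$ tree. Also $A\in[S]$.

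Choose $k$ with $Y_k\subseteq S$, and put $q=\langle\sigma,l,k\rangle$. Every member of $X_q$ is a grammar for a finite variant of $L$. For large $n$, $q$ is active, and every $W_i$ with $i\le q$ and $F\subseteq W_i$ includes $L$. For these $n$ we have $H_{q,n}=^*L$. □

For necessity, assume from now on that $A\preceq^*B$.

**Claim 3** *There are trees $Y_{p,\sigma}$, uniformly r. e. in $C$, such that*

(a) *if $A\notin[S_p]$, then $A\in[Y_{p,\sigma}]$ for every $\sigma$;*

(b) *if $A\in[S_p]$, then $Y_{p,\sigma}\subseteq S_p$ for some $\sigma$.*

PROOF. Apply Lemma 6 to $Z=\{\langle p,\alpha\rangle\mid\alpha\in S_p\}$. Let $\mathcal L_p$ consist of the languages
$$L_{p,n}=\bigl(V_{\langle p,A[n]\rangle}\cup\{0,\ldots,n-1\}\bigr)-\{n\}\qquad(n\in N),$$
together with $N$ if $A\in[S_p]$.

To identify $\mathcal L_p$ with oracle $A$, find the least $n$ missing from the data and conjecture $V_{\langle p,A[n]\rangle}$. This succeeds on each $L_{p,n}$. It also succeeds on $N$ when $A\in[S_p]$, since every conjecture is then cofinite. Take machines $\widehat{\mathbf M}_p$ from Lemma 2, and let $Y_{p,\sigma}$ be the closure under initial segments of
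$$\{\alpha\mid(\exists\tau\supseteq\sigma)[\widehat{\mathbf M}_p^B(\tau)\lhd\langle p,\alpha\rangle]\}.$$
As $\lhd$ is r. e. in $K$, these trees are uniformly r. e. in $C$.

Suppose $A\notin[S_p]$, and fix $\sigma$. For all large $n$ we have $A[n]\notin S_p$ and $\mathrm{content}(\sigma)\subseteq L_{p,n}$. On some extension of $\sigma$, the machine $\widehat{\mathbf M}_p^B$ conjectures a finite variant of $L_{p,n}$, hence of $V_{\langle p,A[n]\rangle}$. By part 3 of Lemma 6, $A[n]\in Y_{p,\sigma}$. This proves (a).

Suppose $A\in[S_p]$, and let $\sigma$ be a locking sequence for $\widehat{\mathbf M}_p^B$ on $N$. Every conjecture on an extension of $\sigma$ is cofinite. By parts 2 and 1 of Lemma 6, $Y_{p,\sigma}\subseteq S_p$. □

Now put
$$P=\{q\mid A\in[S_q]\},\qquad Q=\{q\mid(\exists p,\sigma,n)[A[n]\notin Y_{p\wedge q,\sigma}]\}.$$
By Claim 3(a), $Q\subseteq P$. By Lemma 4, $A\le_TC'$, so $Q$ is r. e. in $C'$. There are two cases.

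*Case 1: $Q=P$.* Then $P\in\Sigma_2^C$. Let $X\in\Pi_1^{A\oplus K''}$. There is a relation $E$, r. e. in $K''$, such that $x\notin X$ iff $E(x,A[n])$ for some $n$. As $E$ is $\Sigma_4$, its negation has the form $(\forall w)D(x,\alpha,w)$ with $D\in\Sigma_3$. So $x\in X$ iff $A$ is a path of the $\Sigma_3$ tree
$$\{\beta\mid(\forall\alpha\subseteq\beta)(\forall w<|\beta|)\,D(x,\alpha,w)\}.$$
An index of this tree can be computed from $x$, so $X\le_mP$. It follows that every $\Sigma_2^{A\oplus K''}$ set is $\Sigma_2^C$. Applying this to $(A\oplus K'')'$ and its complement gives (I).

*Case 2: there is a $q\in P-Q$.* Consider the trees $Y_{p\wedge q,\sigma}$, as $p$ and $\sigma$ vary. Since $q\notin Q$, all of them have $A$ as a path. If $A\in[S_p]$, then $A\in[S_{p\wedge q}]$, so by Claim 3(b) one of them is included in $S_p$. This is (II). ∎ (Theorem 1)

Below $K'$, condition (II) reduces to Turing reducibility.

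**Corollary 1**

1. *If $A\le_TK'$, then $A\preceq^*B$ iff $A\le_TB\oplus K$ or $K'''\le_T(B\oplus K)'$.*
2. *If $B\le_TK'$, then $A\preceq^*B$ iff $A\le_TB\oplus K$.*
3. *If $K''\le_TA$, then $A\preceq^*B$ iff $A'\le_T(B\oplus K)'$.*

PROOF. Part 3 follows from Lemma 4 and condition (I). Put $C=B\oplus K$. In part 1, condition (I) reads $K'''\le_TC'$. In part 2 it is impossible, because $C'\le_TK''$. If $A\le_TC$, the single tree $\{A[n]\mid n\in N\}$ is a base. It remains to show, in parts 1 and 2, that a base $Y_0,Y_1,\ldots$ yields $A\le_TC$.

In part 1, the tree $\{A[n]\mid n\in N\}$ is $\Sigma_3$. It therefore equals some $Y_k$, and so $A\le_TC$.

In part 2, suppose $A\not\le_TC$. By taking intersections we may assume $Y_0\supseteq Y_1\supseteq\cdots$. For each $n$, the recursive tree of strings comparable with $A[n]$ includes some $Y_k$. So $\bigcap_kY_k$ contains only initial segments of $A$. Put
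$$S=\{\alpha\mid\alpha\text{ has two incomparable extensions in }Y_{|\alpha|}\}.$$
This is a tree. It is r. e. in $C$, and hence $\Sigma_3$. If some $A[n]$ were outside $S$, then $C$ could compute $A$ by enumerating the extensions of $A[n]$ in $Y_n$. Thus $A\in[S]$, and $Y_k\subseteq S$ for some $k$.

Every $\alpha\in Y_k$ of length at least $k$ now has a proper extension in $Y_{|\alpha|}\subseteq Y_k$. Iterating, we find that $\alpha$ lies in every $Y_n$, so it is an initial segment of $A$. This contradicts $A[k]\in S$. ∎

The next corollary describes the bottom of the ordering.

**Corollary 2** *$\mathbf O^A\mathbf{TxtBc}^*=\mathbf{TxtBc}^*$ iff $A\le_TK$. The $\mathbf{TxtBc}^*$-degrees below that of $K'$ are order isomorphic to the Turing degrees between $K$ and $K'$. In particular, there is a minimal $\mathbf{TxtBc}^*$-degree above the least one.*

PROOF. Apply part 2 of Corollary 1. The isomorphism is induced by $A\mapsto A\oplus K$. The last assertion follows by relativizing to $K$ Sacks' theorem [15] that there is a minimal Turing degree below $K$. ∎

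In general, (II) cannot be replaced by $A\le_TB\oplus K$. To see this, let $A$ be Cohen generic for arithmetic. Every $\Sigma_3$ tree with path $A$ then contains all strings comparable with $A[n]$, for some $n$. If $A=\lim_sA_s$ recursively in $B\oplus K$, a base is given by the trees
$$Y_{\langle n,t\rangle}=\{\alpha\mid\alpha\text{ is comparable with }A_s[n]\text{ for some }s\ge t\}.$$
Together with Lemma 4, this shows that $A\preceq^*B$ iff $A\le_T(B\oplus K)'$. The latter holds when $B$ is the symmetric difference of $A$ and $K'$. This $B$ is again generic, so $K'\not\le_TB\oplus K$ and $K'''\not\le_TB\oplus K'\equiv_T(B\oplus K)'$. Hence both $A\le_TB\oplus K$ and (I) fail.

### 4.3 $\mathbf O^A\mathbf{TxtBc}^a$-identification for $a\in N$

In Section 4.2 a mistaken guess could safely contribute finitely many wrong elements to a conjecture. Without anomalies it must be stopped before it contributes any. Sound bets serve this purpose.

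**Theorem 2** *For all sets $A$ and $B$, $\mathbf O^A\mathbf{TxtBc}\subseteq\mathbf O^B\mathbf{TxtBc}$ iff $(A\oplus K)'\le_T(B\oplus K)'$ and $B$ imitates $A$.*

PROOF. The jump condition is necessary by Lemma 4, so the theorem follows from Claims 4 and 5. Again $n$ and $F$ denote the length and content of the input.

**Claim 4** *If $A\preceq^0B$, then $B$ imitates $A$.*

PROOF. Let the sets of bets $R_p$ be uniformly r. e. in $A$. Put
$$L_\infty=\{\langle c,z\rangle\mid z<m(c)\},\qquad L_c=L_\infty\cup\mathrm{Col}(c).$$
Let $\mathcal L_p$ contain $L_c$ whenever $R_p$ covers $c$ and $m(c)<\infty$. Let it also contain $L_\infty$ if $R_p$ is sound.

To identify $\mathcal L_p$ with oracle $A$, list the bets $(c,y,d)$ which enter $R_p$ within $n$ steps and satisfy $\langle c,z\rangle\in F$ for all $z<y$. Output a grammar which enumerates $L_\infty$ and, for each listed bet, enumerates $\{\langle c,z\rangle\mid z<m(d)\}$ once it has verified $F\subseteq L_c$.

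On a text for $L_\infty$, each listed bet has $y\le m(c)$. So if $R_p$ is sound, every conjecture is correct. On a text for $L_c$ with $m(c)<\infty$, only bets on $c$ pass the verification after $\langle c,m(c)\rangle$ has appeared. If $R_p$ covers $c$, a covering bet is eventually always listed. Thus the machine identifies $\mathcal L_p$. Take machines $\widehat{\mathbf M}_p$ from Lemma 2.

Let $L_{\infty,s}$ be the part of $L_\infty$ enumerated in $s$ steps, and let $k=\langle\sigma,s\rangle$. If $\mathrm{content}(\sigma)\not\subseteq L_{\infty,s}$, let $G_{p,k}$ contain all bets. Otherwise, for each $c$, effectively form proper extensions $\sigma\subset\tau_{c,0}\subset\tau_{c,1}\subset\cdots$ with
$$\mathrm{content}(\tau_{c,y})=\mathrm{content}(\sigma)\cup L_{\infty,y}\cup\{\langle c,z\rangle\mid z<y\}.$$
Their union is a text for $L_c$. Using $B$, compute a grammar $d(c,y)$ for
$$\{z\mid(\forall x\le z)[\langle c,x\rangle\in W_{\widehat{\mathbf M}_p^B(\tau_{c,y})}]\}.$$
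Let $G_{p,k}$ consist of all the bets $(c,y,d(c,y))$ and $(c,0,c)$.

Suppose that $R_p$ covers $c$. If $m(c)=\infty$, then $(c,0,c)$ covers $c$. Otherwise $L_c\in\mathcal L_p$, and $m(d(c,y))=\infty$ for large $y$. So $G_{p,k}$ covers $c$.

Suppose that $R_p$ is sound. Let $\sigma$ be a locking sequence for $\widehat{\mathbf M}_p^B$ on $L_\infty$, and take $s$ with $\mathrm{content}(\sigma)\subseteq L_{\infty,s}$. If $y\le m(c)$, then $\mathrm{content}(\tau_{c,y})\subseteq L_\infty$, and therefore $m(d(c,y))=m(c)$. So $G_{p,\langle\sigma,s\rangle}$ is sound. □

**Claim 5** *If $(A\oplus K)'\le_T(B\oplus K)'$ and $B$ imitates $A$, then $A\preceq^0B$.*

PROOF. Let $\mathbf M^A$ $\mathbf{TxtBc}$-identify $\mathcal L$. For $y\le\infty$ put $W_j^{<y}=\bigcup_{t<y}W_{j,t}$. Let $\ell(j,e)$ be a grammar, found effectively, for $\{t\mid W_{j,t}\subseteq W_e\}$. Then
$$y\le m(\ell(j,e))\iff W_j^{<y}\subseteq W_e.\tag{1}$$

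For each $\sigma$ and $j$, effectively form $\sigma\subset\sigma_{j,0}\subset\sigma_{j,1}\subset\cdots$ with $\mathrm{content}(\sigma_{j,y})=\mathrm{content}(\sigma)\cup W_j^{<y}$. Put
$$R_{\langle\sigma,i\rangle}=\{(\ell(j,i),\ y,\ \ell(j,\mathbf M^A(\sigma_{j,y})))\mid j,y\in N\}.$$
By (1), this set is sound if $\sigma$ is a locking sequence for $\mathbf M^A$ on $W_i$. It covers $\ell(j,i)$ whenever $\mathrm{content}(\sigma)\subseteq W_j\in\mathcal L$, because the $\sigma_{j,y}$ then build a text for $W_j$. Apply Definition 3, and write $G_r$ for $G_{\langle\sigma,i\rangle,k}$ when $r=\langle\sigma,i,k\rangle$.

The relation "$\tau$ is a locking sequence for $\mathbf M^A$ on $W_j$" is $\Pi_1^{A\oplus K}$, and so it is $\Sigma_2^{B\oplus K}$. By Lemma 3 it has the form $(\exists w)(\forall t)[g(\tau,j,w,t)\in K]$ with $g\le_TB$.

We now define the new machine. For $r=\langle\sigma,i,k\rangle$ and any $j$, define an *allowance* $u(r,j)$ as follows. If $\mathrm{content}(\sigma)\not\subseteq F$, it is $\infty$. Otherwise it is the maximum of $m(d)$ over the bets $(\ell(j,i),y,d)$ which enter $G_r$ within $n$ steps and satisfy $W_j^{<y}\subseteq F$. The maximum of the empty set is 0.

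For each $q=\langle\tau,j,w\rangle\le n$ with $\mathrm{content}(\tau)\subseteq F$, the output grammar runs the following process.

1. Wait until $F\subseteq W_j$ and $(\forall t\le n)[g(\tau,j,w,t)\in K]$ have been verified.
2. Enumerate $W_j^{<u}$, where $u=\min_{r\le q}u(r,j)$.

The machine computes the finitely many bets and values of $g$ from $B$. Given these, the grammar can approximate $u$ from below without an oracle.

Consider a text for $L=W_l\in\mathcal L$. Fix a locking sequence $\sigma_0$ for $\mathbf M^A$ on $L$, and an $r_0=\langle\sigma_0,l,k\rangle$ with $G_{r_0}$ sound. Take $n$ so large that $\mathrm{content}(\sigma_0)\subseteq F$. Any bet counted in $u(r_0,j)$ has $W_j^{<y}\subseteq L$. By (1) and soundness, it has $W_j^{<m(d)}\subseteq L$. So every process $q\ge r_0$ enumerates a subset of $L$.

Suppose that $q=\langle\tau,j,w\rangle<r_0$ passes step 1 for infinitely many $n$. Then $\tau$ is a locking sequence on $W_j$, and $\mathrm{content}(\tau)\subseteq L\subseteq W_j$. Since $\mathbf M^A$ identifies $L$, this forces $W_j=L$. Hence almost every conjectured language is a subset of $L$.

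Finally, choose $w$ with $(\forall t)[g(\sigma_0,l,w,t)\in K]$. The process $q=\langle\sigma_0,l,w\rangle$ passes step 1 for all large $n$. Consider any $r=\langle\sigma,i,k\rangle\le q$. Either $\mathrm{content}(\sigma)\not\subseteq L$, or $G_r$ covers $\ell(l,i)$. In both cases $u(r,l)=\infty$ for large $n$. So for large $n$ this process enumerates all of $L$. □

∎ (Theorem 2)

The conditions of Theorem 2 are necessary for every fixed bound on the anomalies.

**Lemma 7** *For $a\in N$, $A\preceq^aB$ implies $A\preceq^0B$.*

PROOF. Let $\mathcal L\in\mathbf O^A\mathbf{TxtBc}$, and replace each $L\in\mathcal L$ by $\{\langle x,i\rangle\mid x\in L,\ i\le2a\}$. The new class is in $\mathbf O^A\mathbf{TxtBc}$, hence in $\mathbf O^B\mathbf{TxtBc}^a$. Decode a conjecture by enumerating $x$ when at least $a+1$ of its $2a+1$ copies appear. This removes all anomalies. ∎

**Theorem 3** *Let $a\in N$. Then $\mathbf O^A\mathbf{TxtBc}^a=\mathbf{TxtBc}^a$ iff $A$ is recursive.*

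PROOF. Suppose $A\preceq^a\emptyset$. By Lemma 7 and Theorem 2, $\emptyset$ imitates $A$. Let $R_p$ be the set of bets enumerated by the $p$-th oracle program with oracle $A$. Let $G_{p,k}$ be the uniformly r. e. sets given by Definition 3.

**Claim 6** $A\le_TK$.

PROOF. Say that a set of bets *touches* $c$ if it contains a bet $(c,y,d)$ with $y<m(d)$. A sound r. e. set cannot touch every $c$. Indeed, the recursion theorem gives a $c$ such that $W_c$ stays empty until such a bet on $c$ is found, and then receives exactly $y$ elements.

Choose a recursive function $p$ such that $R_{p(x)}$ is empty if $x\in A$ and contains all bets otherwise. Then $x\in A$ iff some $G_{p(x),k}$ fails to touch some $c$. Thus $A\in\Sigma_2$. The same argument applies to the complement of $A$. □

Fix a recursive approximation $A_s$ to $A$, and suppose that $A$ is not recursive. Put
$$v_\alpha(s)=\max\bigl(\{0\}\cup\{t\le s\mid A_t[|\alpha|]=\alpha\}\bigr).$$

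Given $p$, we run a *game* for each triple $(k,n,j)$. The game has its own r. e. sets $W_c$ and $W_{d_\alpha}$, one for each $\alpha$ of length $n$. By the recursion theorem with parameters, it knows the index $c$.

While the game is open, $W_c$ is empty, and at stage $s$ each $W_{d_\alpha}$ is brought up to $v_\alpha(s)$ elements. The game *closes* at the first stage $s\ge j$ at which there are a bet $(c,y,d)$, already enumerated in $G_{p,k}$, and a number $z$ such that
$$y\le z<\mathrm{card}(W_{d,s}),\qquad v_\alpha(s)\le z\ \text{ for all }\alpha\ne A_s[n]\text{ of length }n.$$
At that stage the sets $W_{d_\alpha}$ stop growing, $W_c$ receives exactly $z$ elements, and the game gets the *outcome* $\gamma(k,n,j)=A_s[n]$.

A closed game is later *cancelled* if two games $(k,n_0,j_0)$ and $(k,n_1,j_1)$ with $j_0,j_1>j$ are found whose outcomes are incomparable extensions of $\gamma(k,n,j)$. In that case $W_c$ is made infinite.

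By the recursion theorem for oracle programs, fix $p$ such that $R_p$ consists of the bets $(c,0,d_{A[n]})$, one from each game $(k,n,j)$ run for this $p$.

**Claim 7** *Every game closes, and $R_p$ is sound.*

PROOF. Suppose that a game $(k,n,j)$ stays open. Then $m(d_{A[n]})=\infty$, so $R_p$ covers $c$, and hence $G_{p,k}$ covers $c$. For each $\alpha\ne A[n]$ of length $n$, $v_\alpha$ is bounded. So the closing condition is eventually met, a contradiction.

If the outcome of a game is not $A[n]$, then $m(d_{A[n]})\le z\le m(c)$, and its bet is sound. Suppose that the outcome is $A[n]$. Consider the r. e. set of all outcomes $\gamma(k,n_0,j_0)$ with $j_0>j$ that extend $A[n]$. It contains $A[n_0]$ for every $n_0\ge n$, as one sees by taking $j_0$ large. Since $A$ is not recursive, the set must contain two incomparable strings. So the game is cancelled, $m(c)=\infty$, and its bet is again sound. □

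By Claim 7, some $G_{p,k}$ is sound. Every game with this $k$ must be cancelled, since otherwise $m(c)=z$ would lie in the interval of the bet that closed it.

Iterating cancellation, we see that each outcome $\gamma(k,n,j)$ has extensions $\gamma(k,n_0,j_0)$ with $j_0$ arbitrarily large. So it is an initial segment of $A_s$ for arbitrarily large $s$, and hence an initial segment of $A$. But cancellation also produces two incomparable outcomes. This contradiction shows that $A$ is recursive. The converse is trivial. ∎ (Theorem 3)

On r. e. oracles, the ordering is Turing reducibility for every fixed bound.

**Corollary 3** *If $A$ and $B$ are r. e. and $a\in N$, then $A\preceq^aB$ iff $A\le_TB$.*

PROOF. Suppose $A\preceq^aB$ and $A\not\le_TB$. Choose indices $c(x,e)$ effectively so that $m(c(x,e))=\varphi_e(e)+1$ if $x\in A$ and $\varphi_e(e)$ converges, and $m(c(x,e))=0$ otherwise. Let $W_d=N$. The bets $(c(x,e),1,d)$ with $x\notin A$ form a sound $A$-r. e. set. By Lemma 7 and Theorem 2, a sound $B$-r. e. set $G$ covers all these $c(x,e)$.

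Given $e$, consider the $x$ such that $G$ has a bet on $c(x,e)$ whose interval contains some $z\ge1$. They form a $B$-r. e. superset of the complement of $A$. This set meets $A$, because $A\not\le_TB$. So $B$ can find such an $x\in A$ together with its $z$, and by soundness $z-1$ is not the value of $\varphi_e(e)$.

Thus $B$ computes a diagonally nonrecursive function. By Arslanov's criterion (see [10]), an r. e. set with this property computes $K$. This contradicts $A\not\le_TB$. ∎

We close by showing that, for general oracles, imitation does not reduce to Turing reducibility. The construction adapts forcing with bushy trees (see [11]). The corresponding phenomenon for functions, a low oracle sufficient for behaviorally correct identification of all recursive functions, is due to Fortnow et al. [6].

**Proposition 1** *There is a set $\Lambda$ with $\Lambda'\equiv_TK$ which enumerates a sound set of bets covering every number.*

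PROOF. Let $t(e)\le\infty$ be the running time of $\varphi_e(0)$. A *move* $(c,y,e)$ stands for the bet $(c,y,d)$, where $d$ is a grammar for $\{z\mid z<t(e)\}$ computed from $e$. The move is *finite* if $t(e)<\infty$. Soundness of a finite move is decidable from $K$.

Let $X$ be a set of finite sequences of moves, and let $k\ge1$. Define $X^{[k]}$ to be the least superset of $X$ with the following closure property. If $\mu_1,\ldots,\mu_k$ are finite moves on the same $c$ with pairwise disjoint intervals, and every $\rho\mu_i$ is in $X^{[k]}$, then $\rho\in X^{[k]}$. If $X$ is r. e., then so is $X^{[k]}$, uniformly.

Using $K$, we build triples $(\rho,X,k)$ in which $\rho$ is a sequence of sound moves, $X$ is r. e. and closed under extension, and $\rho\notin X^{[k]}$. We start with $\rho$ empty, $X=\emptyset$ and $k=1$. The set $\Lambda$ will code the union of the sequences $\rho$. We perform the following steps, for all $e$ and all pairs $(c,b)$.

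*Deciding whether $e\in\Lambda'$.* Let $Z$ be the r. e. set of sequences that force $e\in\Lambda'$. If $\rho\notin(X\cup Z)^{[k+1]}$, pass to $(\rho,X\cup Z,k+1)$. This ensures $e\notin\Lambda'$.

Otherwise, follow a derivation of $\rho\in(X\cup Z)^{[k+1]}$. At a node outside $X^{[k]}$, at most one of the $k+1$ moves is unsound, and at most $k-1$ of them lead into $X^{[k]}$. So some extension of $\rho$ by sound finite moves lies in $Z-X^{[k]}$. Find one with $K$, and replace $\rho$ by it.

*Covering $c$, if $m(c)<b$.* Put $y_1=b$. Given $y_i$, use the recursion theorem to find $e_i$ such that $\varphi_{e_i}(0)$ converges iff $\rho$ followed by $(c,y_i,e_i)$ is in $X^{[k]}$. If it converges, put $y_{i+1}=\max(y_i,t(e_i))$ and continue.

The resulting intervals are pairwise disjoint, and $\rho\notin X^{[k]}$. So $\varphi_{e_i}(0)$ diverges for some $i\le k$. Append this move to $\rho$. It is sound, it covers $c$, and it keeps $\rho$ outside $X^{[k]}$.

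The construction decides $\Lambda'$ from $K$. The moves coded in $\Lambda$, together with all the bets $(c,0,c)$, form the required set. ∎

Every $B\ge_T\Lambda$ imitates every $A$, so Theorem 2 gives the following.

**Corollary 4** *For all $A$ and all $B\ge_T\Lambda$, $A\preceq^0B$ iff $(A\oplus K)'\le_T(B\oplus K)'$. In particular, $K$ and the low set $\Lambda$ have the same $\mathbf{TxtBc}$-degree.*

Neither of the orderings $\preceq^0$ and $\preceq^*$ refines the other. We have $K\preceq^*\emptyset$ but $K\not\preceq^0\emptyset$. If $A>_TK$ and $A'\equiv_TK'$, then $A\preceq^0K$ but $A\not\preceq^*K$.
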